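# A short proof of the Kozmík–Morton upper bounds in risk-averse multi-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a multi-stage stochastic linear program on a finite, stage-wise independent scenario tree, with relatively complete recourse and a nested mean-CVaR objective. Kozmík and Morton introduced importance sampling estimators for this model. They showed that the estimators converge to upper bounds on the optimal value, provided the CVaR penalty is dropped only at nodes outside the upper tail of the recourse value. We give a short, self-contained proof of their result, including the comparisons among the bounds. At each node we bound the penalty from below by a linear function whose slope has mean one, so that the policy's estimate of value at risk cancels. The argument needs neither the original case analysis nor Jensen's inequality, and it treats all three estimators at once.

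**Keywords** Multi-stage stochastic programming · Conditional value at risk · Stochastic dual dynamic programming · Importance sampling

**Mathematics Subject Classification** 90C15 · 49M27

## 1 Introduction

We revisit the upper bound estimators that Kozmík and Morton [4] developed for multi-stage stochastic programs with nested conditional value at risk (CVaR). These estimators are computed along single sample paths in stochastic dual dynamic programming (SDDP) [6, 8]. At each stage they charge a penalty when the sampled cost-to-go exceeds a level $u$, which is the policy's estimate of value at risk (VaR). The main result of [4] is that the penalty can be dropped at nodes known to lie outside the upper tail of the recourse value. Doing so tightens the bound, and the bound stays valid however inaccurate $u$ may be. Proposition 3 of [4] is the general form of this result, and builds on Propositions 1 and 2 there.

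Three lines of earlier work bear on our proof. First, the original argument, which is the only proof of the full result known to us, rests on a one-stage inequality for the exact recourse value. That inequality is obtained by two separate calculations, according to whether $u$ lies above or below the true VaR, and it uses the fact that VaR attains the minimum defining CVaR. Second, the estimator contains a sampled cost-to-go in place of the exact recourse value, so a further step is needed to pass through the stages. This step is only indicated in [4]. Guigues et al. [2, Proposition 4.1] write it out, using backward induction and Jensen's inequality, for a control model in which no penalty is dropped. Third, it is well known that CVaR is an expectation under a density supported on the upper tail; see Shapiro et al. [9, Chap. 6]. Liu and Shapiro [5] and Garcia et al. [1] approximate this density to construct other sampling schemes for SDDP.

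Our aim is to show that this standard density replaces both the two-case calculation and the Jensen step by a single line. We use the density only in the analysis, and leave the estimators unchanged. The proof relies on the definition of CVaR, elementary properties of finite averages and, for convergence, the strong law of large numbers.

Section 2 states the model and Sect. 3 defines the estimators. Section 4 contains the whole proof. We compare it with the earlier arguments in Sect. 5 and conclude in Sect. 6.

## 2 Multi-stage risk-averse model

We use the model of [4, 8]. The first stage data $\xi_1=(\mathbf c_1,\mathbf A_1,\mathbf b_1)$ are deterministic. The data $\xi_t=(\mathbf c_t,\mathbf A_t,\mathbf B_t,\mathbf b_t)$, $t=2,\dots,T$, are independent, and $\xi_t$ has $D_t<\infty$ realizations with probability mass function (pmf) $f_t>0$. In [4] these are the empirical distributions of a sampled tree, which is then held fixed. We write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ and $\xi=\xi_{[T]}$, and we let $\mathbf E_f$ denote expectation under $f=\prod_t f_t$.

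Let $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1]$; the estimators are undefined for $\alpha_t=0$. With $[\,\cdot\,]_+=\max\{\cdot,0\}$, we take the formula of Rockafellar and Uryasev [7] as the definition of CVaR:

$$
\mathrm{CVaR}_\alpha[Z]=\min_{u}\Big(u+\frac1\alpha\mathbf E[Z-u]_+\Big),\qquad
\rho_t[Z]=(1-\lambda_t)\mathbf E[Z]+\lambda_t\mathrm{CVaR}_{\alpha_t}[Z]. \tag{1}
$$

All we need to know about $q=\mathrm{VaR}_\alpha[Z]$ is that it is a $(1-\alpha)$-quantile, that is, a real number with

$$
\mathbf P[Z>q]\le\alpha\le\mathbf P[Z\ge q]. \tag{2}
$$

When the quantile is not unique, any convention may be used.

The feasible sets are $X_1=\{\mathbf x_1\ge0:\mathbf A_1\mathbf x_1=\mathbf b_1\}$ and $X_t=\{\mathbf x_t\ge0:\mathbf A_t\mathbf x_t=\mathbf b_t-\mathbf B_t\mathbf x_{t-1}\}$. The recourse values are

$$
Q_t(\mathbf x_{t-1},\xi_t)=\min_{\mathbf x_t\in X_t}\ \mathbf c_t^\top\mathbf x_t+\rho_{t+1}\big[Q_{t+1}(\mathbf x_t,\xi_{t+1})\big], \tag{3}
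$$

where the last term is absent for $t=T$. For $t=1$, Eq. (3) gives the optimal value of the model, $z^*=Q_1$. Throughout, we work in the setting of [4]: the model is feasible, recourse is relatively complete, and the optimal values in (3) are finite.

## 3 Upper bound estimators

A *feasible policy* specifies decisions $\mathbf x_t\in X_t$ for $t\le T$, and real numbers $u_t$ for $t<T$, as functions of $\xi_{[t]}$. Under relatively complete recourse, solving the SDDP subproblems with a fixed collection of cuts gives such a policy. We use no other property of SDDP. From now on we fix one feasible policy for all the estimators, which is the same-policy hypothesis under which [4] compares them. We abbreviate

$$
Q_t=Q_t(\mathbf x_{t-1},\xi_t),\qquad q_t=\mathrm{VaR}_{\alpha_t}[Q_t].
$$

Here and below, a stage $t$ quantile is taken over $\xi_t$ with $\mathbf x_{t-1}$ held fixed.

Let $I_t\in\{0,1\}$ be a function of $\xi_{[t]}$ that records whether the penalty is retained at stage $t$. Along a path $\xi$, define the sampled cost-to-go by $Y_T=\mathbf c_T^\top\mathbf x_T$ and, for $t=T,\dots,2$,

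$$
Y_{t-1}=\mathbf c_{t-1}^\top\mathbf x_{t-1}+(1-\lambda_t)Y_t+\lambda_t\Big(u_{t-1}+\frac{I_t}{\alpha_t}[Y_t-u_{t-1}]_+\Big). \tag{4}
$$

In the notation of [4], $Y_t=\mathbf c_t^\top\mathbf x_t+\hat v_{t+1}$. The three estimators of [4] correspond to three choices of $I_t$. These involve a real-valued approximation function $h_t=h_t(\mathbf x_{t-1},\xi_t)$ and a real-valued margin function $m_t=m_t(\mathbf x_{t-1},\xi_t)$:

| Indicator $I_t$ | Path value $Y_1$ | Estimator |
|---|---|---|
| $1$ | $\hat v(\xi)$ | $U^i$ |
| $I_t^h=\mathbf I\big[h_t\ge\mathrm{VaR}_{\alpha_t}[h_t]\big]$ | $\hat v^h(\xi)$ | $U^h$ |
| $I_t^m=\mathbf I[h_t\ge m_t]$ | $\hat v^m(\xi)$ | $U^m$ |

To form an estimator, we draw i.i.d. paths $\xi^1,\dots,\xi^M$ using pmfs $g_t(\xi_t\mid\mathbf x_{t-1})$ that are positive at every realization of $\xi_t$. We then take the normalized importance sampling average [3]

$$
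U=\frac{\sum_{j=1}^M w(\xi^j)\,Y_1(\xi^j)}{\sum_{j=1}^M w(\xi^j)},\qquad
w(\xi)=\prod_{t=2}^T\frac{f_t(\xi_t)}{g_t(\xi_t\mid\mathbf x_{t-1})}. \tag{5}
$$

The pmfs in Eq. (20) of [4] are one such choice. They put mass $1/(2k_t)$ on each realization with $I^h_t=1$ and mass $1/(2(D_t-k_t))$ on each of the others, where $k_t=\lfloor\alpha_tD_t\rfloor$. (If ties or rounding keep these masses from summing to one, we rescale them, both for sampling and in $w$.)

The following assumptions from [4] are used for $U^h$ and $U^m$, respectively.

**Assumption 1** For all $t=2,\dots,T$ and all $\mathbf x_{t-1}$, the events $\{h_t\ge\mathrm{VaR}_{\alpha_t}[h_t]\}$ and $\{Q_t\ge q_t\}$ coincide.

**Assumption 2** For all $t=2,\dots,T$ and all $\mathbf x_{t-1}$, the inequality $h_t<m_t$ implies $Q_t<q_t$.

## 4 Validity of the upper bounds

We first show that any choice of indicators that retains the upper tail gives a valid bound.

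**Proposition 1** *Consider the model of Sect. 2 and a feasible policy. Assume that, for $t=2,\dots,T$, we have $I_t=1$ whenever $Q_t\ge q_t$. Then $\mathbf E_f[Y_1]\ge z^*$.*

*Proof* We show by backward induction that

$$
\mathbf E_f[Y_t\mid\xi_{[t]}]\ge Q_t. \tag{6}
$$

For $t=T$ this holds because $\mathbf x_T$ is feasible, and for $t=1$ it is the claim.

Assume (6) for some $t\ge2$. Fix $\xi_{[t-1]}$, let $\mathbf E$ denote the corresponding conditional expectation, and drop the subscripts from $Y_t,Q_t,I_t,q_t,\alpha_t$ and $u_{t-1}$. Then $u$ and $q$ are constants.

Define a function $\zeta$ of $\xi_t$ to be $1/\alpha$ where $Q>q$, zero where $Q<q$, and a constant in $[0,1/\alpha]$ where $Q=q$. By (2), we can choose this constant so that $\mathbf E[\zeta]=1$. We then have

$$
u+\frac1\alpha\mathbf E\big[I\,[Y-u]_+\big]\ \ge\ u+\mathbf E[\zeta(Y-u)]\ =\ \mathbf E[\zeta Y]\ \ge\ \mathbf E[\zeta Q]\ =\ q+\frac1\alpha\mathbf E[Q-q]_+. \tag{7}
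$$

The first inequality holds because $0\le\zeta\le I/\alpha$, by the hypothesis on $I$. The second is (6), multiplied by $\zeta\ge0$ and averaged over $\xi_t$. Both equalities use $\mathbf E[\zeta]=1$, and the last also uses $\zeta(Q-q)=[Q-q]_+/\alpha$.

By (1), the right-hand side of (7) is at least $\mathrm{CVaR}_\alpha[Q]$. By (6), we also have $\mathbf E[Y]\ge\mathbf E[Q]$. Averaging (4) therefore gives

$$
\mathbf E[Y_{t-1}]\ \ge\ \mathbf c_{t-1}^\top\mathbf x_{t-1}+\rho_t\big[Q_t(\mathbf x_{t-1},\xi_t)\big]\ \ge\ Q_{t-1},
$$

where the last inequality holds because $\mathbf x_{t-1}$ is feasible in (3). $\square$

The next statement collects all the assertions of Propositions 1–3 of [4].

**Proposition 2** (Kozmík and Morton) *Consider the model of Sect. 2, a feasible policy, and positive sampling pmfs $g_t$. Then, with probability one, as $M\to\infty$,*

$$
U^i\to\mathbf E_f[\hat v(\xi)],\qquad U^h\to\mathbf E_f[\hat v^h(\xi)],\qquad U^m\to\mathbf E_f[\hat v^m(\xi)].
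$$

*The limits satisfy:*

(i) $\mathbf E_f[\hat v(\xi)]\ge z^*$;

(ii) $\mathbf E_f[\hat v(\xi)]\ge\mathbf E_f[\hat v^h(\xi)]\ge z^*$ *under Assumption 1;*

(iii) $\mathbf E_f[\hat v(\xi)]\ge\mathbf E_f[\hat v^m(\xi)]\ge z^*$ *under Assumption 2;*

(iv) $\mathbf E_f[\hat v^m(\xi)]\ge\mathbf E_f[\hat v^h(\xi)]$ *under Assumptions 1 and 2 together.*

*Proof* Assumption 1 says that $I^h_t=\mathbf I[Q_t\ge q_t]$, and Assumption 2 says that $I^m_t\ge\mathbf I[Q_t\ge q_t]$. Hence Proposition 1 gives the three comparisons with $z^*$.

The right-hand side of (4) is nondecreasing in $I_t$ and in $Y_t$. So, on every path, $Y_1$ is nondecreasing in $(I_2,\dots,I_T)$. The other comparisons follow because $I_t^h\le1$ and $I_t^m\le1$, and because $I^h_t\le I^m_t$ when both assumptions hold.

Finally, each of the finitely many paths $\xi$ is sampled with probability $f(\xi)/w(\xi)$. The summands in the numerator and denominator of (5) thus have means $\mathbf E_f[Y_1]$ and $1$, respectively. Dividing both sums by $M$ and applying the strong law of large numbers gives $U\to\mathbf E_f[Y_1]$ with probability one. $\square$

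## 5 Comparison with earlier arguments

The monotonicity and law of large numbers steps in Proposition 2 are the same routine steps as in [4]. The substance of the result is the comparison with $z^*$, and there (7) removes three ingredients of the earlier route.

First, there is no case analysis. The level $u$ cancels at the first equality in (7), so we never compare it with VaR.

Second, there is no Jensen step. The inequality $Y_t\ge Q_t$ holds in conditional mean but not path by path. An argument that keeps the positive-part function must therefore move a conditional expectation inside it, as in [2], and then prove a one-stage inequality for $Q_t$, as in [4]. In (7), one linear minorant does both jobs.

Third, we do not use the theorem that VaR attains the minimum in (1), only that $q$ is a candidate in that minimization. Nor do we invoke CVaR duality. Although $\zeta$ is the familiar subgradient of CVaR (see, e.g., Eq. (2.11) of [5]), the properties we need are immediate from its definition.

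One might instead try to deduce the result from the bound of [2], which dominates the nested risk of the policy itself. The following example shows that, for general feasible policies, this stronger conclusion fails once penalties are dropped. This is why the induction hypothesis (6) involves the optimal recourse value.

*Example 1* Let $T=2$, $\mathbf c_1=0$, $\lambda_2=1$ and $\alpha_2=1/2$. In the second stage we minimize $y$ subject to $y-s=b_2$ and $y,s\ge0$, where $b_2$ is uniform on $\{0,1,2\}$. Then $Q_2=b_2$, $q_2=1$ and $z^*=5/3$. Take $h_2=b_2$, so that Assumption 1 holds. Consider the feasible policy with $u_1=1$ and with $y=2,1,2$ for $b_2=0,1,2$, respectively. Its risk is $\mathrm{CVaR}_{1/2}[y]=2$, whereas

$$
\mathbf E_f[\hat v^h(\xi)]=1+2\cdot\frac{0+0+1}{3}=\frac53=z^*.
$$

The bound of Proposition 1 is attained, and it lies strictly below the risk of the policy.

## 6 Conclusion

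We have proved the validity, ordering and consistency of the estimators of Kozmík and Morton under their original hypotheses. The bounds are valid because the retained nodes support a density $\zeta$ that expresses the CVaR of the recourse value as an expectation, and under this density the policy's VaR level cancels. The density never has to be computed, since it suffices to know a set of nodes containing its support. The approximation and margin functions supply such a set. Our argument does not address the variance of the estimators or the size of their bias, both of which depend on the quality of the levels $u_t$ and merit further study.

## References

1. Garcia, J.D., Leal, I., Chabar, R., Pereira, M.V.F.: A multicut approach to compute upper bounds for risk-averse SDDP. arXiv:2307.13190 (2023)
2. Guigues, V., Shapiro, A., Cheng, Y.: Risk-averse stochastic optimal control: an efficiently computable statistical upper bound. arXiv:2112.09757 (2021)
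3. Hesterberg, T.C.: Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37**, 185–194 (1995)
4. Kozmík, V., Morton, D.P.: Evaluating policies in risk-averse multi-stage stochastic programming. *Math. Program.* **152**, 275–300 (2015)
5. Liu, R.P., Shapiro, A.: Risk neutral reformulation approach to risk averse stochastic programming. *Eur. J. Oper. Res.* **286**, 21–31 (2020). Equation numbers refer to arXiv:1901.01302
6. Pereira, M.V.F., Pinto, L.M.V.G.: Multi-stage stochastic optimization applied to energy planning. *Math. Program.* **52**, 359–375 (1991)
7. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. *J. Risk* **2**(3), 21–41 (2000)
8. Shapiro, A.: Analysis of stochastic dual dynamic programming method. *Eur. J. Oper. Res.* **209**, 63–72 (2011)
9. Shapiro, A., Dentcheva, D., Ruszczyński, A.: *Lectures on Stochastic Programming: Modeling and Theory*. SIAM, Philadelphia (2009)
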